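# How Often to Sense and Control? A Square-Root Law for Time-Adaptive Continuous-Time RL

Claude

*Autonomous unpublished manuscript*

## Abstract

A time-adaptive policy chooses, at each measurement, both an action and how long to hold it. In experiments such policies match fixed-frequency control with far fewer interactions. We prove that the saving is quadratic. Consider any smooth stochastic differential equation, possibly degenerate, with finitely many actions that enter through the noise channels. We show that the best policy with $n$ equidistant interactions is matched, up to an error smaller than any power of $1/n$, by an explicit time-adaptive policy with $n^{1/2+o(1)}$ interactions. Nothing is assumed about the value function, the optimal policy or its switching set. It follows that $K$ interactions come within $K^{-2+o(1)}$ of the continuous-time optimum. On every uniformly elliptic system with a regular switching point this exponent is optimal, even with free continuous sensing, whereas any schedule fixed in advance loses order $1/K$. Finally, we show that the law fails if any one of its three assumptions is dropped.

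## 1 Introduction

When measuring a system and changing its input is expensive, the number of interactions matters as much as the reward. Treven et al. (2024) formalize this in their framework TaCoS, in which a policy outputs a duration together with each action. Their main empirical finding is that most interactions of a discrete-time controller can be dropped at little or no cost. In one pendulum experiment, 200 interactions become 24. Their theory bounds the regret against the best time-adaptive policy, and leaves open how good that policy is.

We ask how many interactions a time-adaptive policy needs to do as well as the best policy that interacts $n$ times on a regular grid. A heuristic suggests $\sqrt n$. Suppose the optimal action changes only across a smooth surface. At distance $r$ from it, an action can be held for time about $r^2$. A diffusion spends time about $r$ at that distance, which costs $1/r$ interactions, and the grid stops the refinement at $r=n^{-1/2}$.

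Smooth coefficients do not supply the premise of this heuristic. The switching set is determined by a nonsmooth value function and changes with $n$. Several actions may tie on it, their values may touch to infinite order, and degenerate noise need not move the state across it. We show that the conclusion holds nevertheless.

**Contributions**

1. We prove a square-root law for each individual system in our class. An explicit rule reproduces the optimal $n$-step value up to $n^{-L}$ with $n^{1/2+\eta}$ interactions, for all $L$ and $\eta>0$ (Theorem 1).
2. We deduce that a budget of $K$ interactions costs $O(K^{-2+\eta})$ in reward, uniformly in the minimal duration. We also bound the number of interactions when each one has a price (Theorem 2).
3. We prove lower bounds with matching exponents, for adaptive and for fixed schedules (Theorem 3). We show that none of the assumptions can be removed (Proposition 4).

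## 2 Problem statement

We normalize the horizon to $1$ and consider

$$dx_t=f(x_t,u_t)\,dt+g(x_t)\,dB_t,\qquad V(u)=\mathbb E\int_0^1 b(x_t,u_t)\,dt, \tag{1}$$

where $x_0\in\mathbb R^d$ is fixed, $B$ is a Brownian motion in $\mathbb R^m$, and $|b|\le1$. Let $V^*$ be the supremum of $V(u)$ over progressively measurable controls with values in $\mathcal U$, on any filtered probability space.

An *interaction* consists of measuring the state and choosing an action and a duration. The action is held for that duration, and nothing is observed meanwhile. A policy $\pi$ makes this choice as a Borel function of the state, the time and the number of past interactions. We write $V(\pi)$ for its value and $N$ for its number of interactions. Durations are multiples of $h=1/n$, which plays the role of $t_{\min}$ in TaCoS.

**Equidistant interactions.** Let $V^{(n)}$ be the best value of a policy that interacts at all of the times $0,h,\dots,1-h$.

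**Bounded number of interactions.** Let $V^{(n,K)}$ be the best value of a policy with $N\le K$ on every trajectory. Then $V^{(n,K)}\le V^{(n)}\le V^*$.

**Interaction cost.** For $c>0$, let $\pi_c$ maximize $V(\pi)-c\,\mathbb E N$.

**Assumption 1 (Actions).** The set $\mathcal U$ is finite.

**Assumption 2 (Matched noise).** The drift has the form $f(x,u)=f_0(x)+g(x)v(x,u)$.

**Assumption 3 (Smoothness).** The functions $g$, $v(\cdot,u)$ and $b(\cdot,u)$ are bounded, and so are their derivatives of every order. The derivatives of $f_0$ of every positive order are bounded.

Assumption 2 says that noise is present in each direction in which the control acts. It is automatic when $gg^\top$ is uniformly positive definite. It also covers degenerate systems, such as a pendulum with noisy torque. We impose no rank or bracket condition on $g$. Since $v$ may depend on $x$, an action can also be an entire low-level feedback controller.

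## 3 The Square-Root Law

Define the one-step operator $\mathcal T_u\psi(x)=\mathbb E\big[\int_0^h b(x_t,u)\,dt+\psi(x_h)\big]$, where the system starts at $x$ and $u$ is held. The equidistant problem is solved by

$$V_1=0,\qquad Q_t(\cdot,u)=\mathcal T_uV_{t+h},\qquad V_t=\max_uQ_t(\cdot,u),\qquad V^{(n)}=V_0(x_0).$$

For a grid interval $I=[s,e)$, the *holding loss* of $u$ is

$$\ell(x;I,u)=V_s(x)-\mathcal T_u^{|I|/h}V_e(x)\ \ge 0 .$$

An interval is *dyadic* if it has the form $[i2^jh,(i+1)2^jh)\subset[0,1)$ with integers $i,j\ge0$.

**Definition 1 (Longest-hold rule).** At time $t$ and state $x$, the policy $\pi^\delta$ selects the longest dyadic interval $I$ that starts at $t$ and satisfies $\min_u\ell(x;I,u)\le\delta$. It holds a minimizing action throughout $I$.

The interval of length $h$ always qualifies, so the rule is well defined.

**Theorem 1 (Square-root law).** *Let Assumptions 1–3 hold, let $\eta>0$ and $L\ge1$, and put $\delta=n^{-L-1}$. There is a constant $C$, independent of $n$, such that the longest-hold rule satisfies*

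$$V(\pi^\delta)\ge V^{(n)}-n^{-L},\qquad \mathbb P\big(N>n^{1/2+\eta}\big)\le Cn^{-L}.$$

*Moreover, for every $K\ge n^{1/2+\eta}$,*

$$V^{(n,K)}\ge V^{(n)}-Cn^{-L}.$$

The error $n^{-L}$ can be made far smaller than the reward of a single time step. In this sense, all but $n^{1/2+o(1)}$ of the $n$ measurements are redundant.

**How is the switching set controlled?** The proof works with policy iteration on short time intervals and never describes the optimal switching set. Suppose one action is held on an interval. Away from the endpoints, the resulting action values are very close to polynomials of bounded degree in the iterated integrals of the noise. The greedy action therefore changes essentially only across algebraic hypersurfaces.

To these hypersurfaces the heuristic of Section 1 does apply, with constants that depend only on the degree. The improved policy is again constant on intervals, so the step can be repeated. Each round shrinks the loss by a fixed power of $n$. It multiplies the sum of the square roots of the holding times by a power of $n$ that can be chosen arbitrarily small. A bounded number of rounds therefore suffices. Appendices A.1–A.4 give the proof.

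## 4 Interaction Budgets and Interaction Costs

**Theorem 2 (Upper bounds).** *Let Assumptions 1–3 hold, and let $\eta\in(0,1)$ and $L\ge1$. There is a constant $C$, independent of $n$, $K$ and $c$, such that:*

*(a) $V^*-V^{(n)}\le C/n$.*

*(b) If $n$ is a power of two, then $V^{(n)}-V^{(n,K)}\le CK^{-2+\eta}$ for all $K\ge1$.*

*(c) If $n$ is a power of two and $n^{-L}\le c\le1$, then under $\pi_c$,*

$$\mathbb EN+\frac{V^{(n)}-V(\pi_c)}{c}\le C\min\{c^{-1/3},\,n^{1/2}\}^{1+\eta}.$$

Parts (a) and (b) give $V^*-V^{(n,K)}=O(K^{-2+\eta})$ once $n\ge K^2$. This conclusion extends to *control-affine* problems, in which $\mathcal U$ is a polytope and $v,b$ are affine in $u$. Indeed, the proof of (a) shows that restricting the actions to the vertices leaves $V^*$ unchanged.

**Are the exponents optimal?** Suppose also that $f_0$ is bounded and $gg^\top$ is uniformly positive definite. The continuous-time value function $V^*(t,x)$ is then a classical solution of the Hamilton–Jacobi–Bellman equation. Put

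$$H_u(t,x)=v(x,u)^\top g(x)^\top\nabla V^*(t,x)+b(x,u).$$

Call $(t_*,x_*)\in(0,1)\times\mathbb R^d$ a *regular switching point* if exactly two actions $u_+,u_-$ maximize $H_u$ there and $\nabla_x(H_{u_+}-H_{u_-})\ne0$ there. In the control-affine case only vertices are counted.

**Theorem 3 (Lower bounds).** *If such a system has at least one regular switching point, there is $\kappa>0$ such that for every $K\ge1$:*

*(a) Every control with at most $K$ constant pieces satisfies $V^*-V(u)\ge\kappa K^{-2}$, even if it observes the state continuously.*

*(b) If the breakpoints are deterministic, then $V^*-V(u)\ge\kappa K^{-1}$.*

On each of these systems, accuracy $\varepsilon$ thus requires $\Theta(1/\varepsilon)$ interactions with the best fixed schedule, and $\varepsilon^{-1/2+o(1)}$ with an adaptive one. In particular, the exponent $1/2$ in Theorem 1 cannot be lowered.

**Are the assumptions needed?** Without any one of them, adaptivity may save at most a polylogarithmic factor.

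**Proposition 4.** *In each of the following cases there are a scalar system, satisfying the remaining assumptions, and constants $L,\kappa>0$ with the following property. For large $n$, every control with at most $K$ constant pieces and value at least $V^{(n)}-n^{-L}$ has $K\ge\kappa n/\log^8n$.*

1. *The action set is an interval.*
2. *The system has no noise.*
3. *The reward is only $C^r$, for any prescribed integer $r\ge1$.*

## 5 Related Work

Treven et al. (2024) pose the budget and cost problems studied here. Holt et al. (2023) show that regular observation can be suboptimal, and Reisinger and Tam (2022) develop dynamic programming with observation costs. To our knowledge, no earlier result gives a polynomial saving in interactions on every system of a general nonlinear stochastic class.

**Holding actions for a fixed time.** For Lipschitz data and controlled diffusion coefficients, Krylov (1999) and Jakobsen et al. (2019) bound $V^*-V^{(n)}$ by $O(n^{-1/6})$ and $O(n^{-1/4})$, respectively. Zhong (2026) identifies the leading cost of holding actions in jump control. Metelli et al. (2020) bound the loss from repeating each action a fixed number of times. State-dependent repetition is learned by Biedenkapp et al. (2021), among others. Blanchet et al. (2026) prove regret bounds that are uniform in the frequency, while observing at every step. Our Theorem 2(a) is an auxiliary estimate. It uses the equation of the gradient process, as in the numerical analysis of backward SDEs (Zhang, 2004).

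**Event-triggered control and switching costs.** Åström and Bernhardsson (2002) show that event-based sampling improves on periodic sampling for first-order systems; see Heemels et al. (2012) for an overview. Cube-root laws for small switching costs go back to one-dimensional hysteresis models (Dixit, 1991), where sensing is free and the indifference point is explicit. Using a uniform grid gives a net loss of order $c^{1/3}$, as in Ha and Jeon (2026). Theorem 2(c) gives $c^{2/3-o(1)}$ with every measurement charged.

**Adaptive steps near an interface.** Shrinking the step near a surface is the idea behind the walk on spheres (Muller, 1956) and adaptive schemes for discontinuous drift (Neuenkirch et al., 2019; Yaroslavtseva, 2021). There the interface is part of the data, whereas here it is unknown and may be singular.

**Techniques.** Lifting to a free nilpotent group is due to Rothschild and Stein (1976), and iterated integrals underlie cubature on Wiener space (Lyons and Victoir, 2004). Polynomial approximation is used to measure nodal sets by Hardt and Simon (1989). Our Lemma 6 is similar in spirit to the noise stability of polynomial threshold functions (Kane, 2011). Lemma 9 is a discrete form of the backward SDE estimate that Kerimkulov et al. (2020) apply to policy iteration.

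## 6 Conclusion and discussion

For smooth systems with finitely many actions and matched noise, choosing when to sense and control reduces $n$ interactions to $n^{1/2+o(1)}$ at negligible loss, and this exponent is sharp. Proposition 4 shows that the noise is essential to the gain, as is the restriction on the actions.

Our results concern what time-adaptive policies can achieve, and we do not bound the cost of computing or learning them. The constants depend on the system, $\eta$ and $L$, and may be large. We leave open whether the law holds for nondegenerate diffusion coefficients that depend on the action, and whether $\eta$ can be removed from Theorem 2(b).

## A Extended Theory

We prove Theorem 1 in A.1–A.4, Theorem 2 in A.5, and the negative results in A.6. The constants $C$ and $\kappa>0$ may change from line to line. They never depend on $n$, $K$ or the intervals considered.

### A.1 Reference process and iterated integrals

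Let $X$ solve $dX_t=f_0(X_t)\,dt+g(X_t)\,dB_t$ with $X_0=x_0$. In A.1–A.4, $\mathbb P$ denotes this uncontrolled measure, $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, and $\|\cdot\|_p$ is the norm of $L^p(\mathbb P)$. For $u\in\mathcal U$ put

$$Z^u_{s,t}=\exp\Big(\int_s^tv(X_r,u)^\top dB_r-\frac12\int_s^t|v(X_r,u)|^2dr\Big),\qquad R^u_{s,t}=\int_s^tb(X_r,u)\,dr .$$

By Assumption 2 and Girsanov's theorem, for grid times $s\le t$,

$$\mathcal T_u^{(t-s)/h}\psi(X_s)=\mathbb E_s\big[Z^u_{s,t}\big(R^u_{s,t}+\psi(X_t)\big)\big].\tag{2}$$

Since $v$ is bounded, $Z^u_{s,t}$ has bounded moments of all positive and negative orders, and $\|Z^u_{s,t}-1\|_p\le C_p(t-s)^{1/2}$. We fix $\Lambda$ with $\mathbb E_t(Z^u_{t,t+h}-1)^2\le\Lambda^2h$. For the same reason, the law $\mathbb P'$ of the state path under any control satisfies

$$\mathbb P'(A)\le C\,\mathbb P(X\in A)^{1/2},\qquad \mathbb P(X\in A)\le C\,\mathbb P'(A)^{1/2}.\tag{3}$$

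We have $|V_t|\le1$. Driving two copies of (1) with the same noise gives $\operatorname{Lip}V_t\le e^{Ch}(\operatorname{Lip}V_{t+h}+Ch)$. Hence $V_t$ is Lipschitz, uniformly in $t$ and $n$.

Fix $q\ge1$ and set $B^0_t=t$. Let $S_{s,t}$ collect the iterated Stratonovich integrals of $(B^0,\dots,B^m)$ over $[s,t]$ of length at most $q$. We recall some standard facts (Lyons and Victoir, 2004; Friz and Victoir, 2010).

The variable $S_{s,t}$ lies in the free nilpotent Lie group of step $q$ on $m+1$ generators. We identify this group with $\mathbb R^\nu$ through the logarithm and a basis of iterated brackets. The group product and the iterated integrals are then polynomials in the coordinates, and Haar measure is Lebesgue measure. One coordinate, $y^0$, records elapsed time.

Let $\mathrm{dil}_r$ be the automorphism that multiplies the time generator by $r^2$ and the other generators by $r$. It is diagonal, and its entries are positive integer powers of $r$. For $s\le t\le t'$:

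- $S_{s,t'}=S_{s,t}\cdot S_{t,t'}$, and $S_{t,t'}$ is independent of $\mathcal F_t$.
- $(\mathrm{dil}_{\lambda^{-1/2}}S_{s,s+\lambda\theta})_{\theta\ge0}$ has the law of $(S_{0,\theta})_{\theta\ge0}$.
- $S_{0,\theta}$ has all moments and solves an SDE with polynomial coefficients. Its generator is $\mathcal L=Y_0+\frac12\sum_{i\ge1}Y_i^2$, where the left-invariant fields $Y_0,\dots,Y_m$ generate the Lie algebra.

We use three further results.

**(H)** Distributional solutions of $\mathcal L\psi=0$ on an open set are smooth. The same holds for the adjoint $\mathcal L^*=-Y_0+\frac12\sum_{i\ge1} Y_i^2$ (Hörmander, 1967).

**(W)** Let $P\not\equiv0$ be a polynomial of degree at most $q$ on $\mathbb R^\nu$, and let $\varepsilon\le1\le R$. Then $\{|y|\le R:\operatorname{dist}(y,\{P=0\})\le\varepsilon\}$ has volume at most $C_{q,\nu}R^{\nu-1}\varepsilon$ (Wongkew, 1993).

**(T)** Let $\xi$ have bounded moments of all orders and solve an SDE driven by $B$ whose coefficients, with all their derivatives, grow polynomially. Its stochastic Taylor expansion at time $s$ to length $q$ is a linear combination of the iterated integrals in $S_{s,t}$, with coefficients that are smooth functions of $\xi_s$ of polynomial growth. It approximates $\xi_t$ in $L^p$ to within $C_{p,q}(t-s)^{(q+1)/2}$ for $t-s\le1$ (Kloeden and Platen, 1992, Chapter 5).

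Note that (H) is applied only to the iterated integrals. This is why the system itself may be degenerate.

**Lemma 5 (Smoothing).** *Let $\Psi:\mathbb R^\nu\to[-1,1]$ be continuous, and put $\psi(y)=\mathbb E\,\Psi(y\cdot S_{0,1-y^0})$ for $y^0<1$. Then $\psi$ is smooth. Its Taylor polynomial $\psi_k$ of degree $k$ at $0$ has coefficients bounded by $C$, and*

$$|\psi(y)-\psi_k(y)|\le C|y|^{k+1}\qquad\text{whenever }y^0<1 .$$

*The constant depends only on $k,q,m$.*

*Proof.* Suppose first that $\Psi\in C_c^\infty$. Then $\psi$ is smooth, because $S_{0,\theta}$ has the law of $\mathrm{dil}_{\sqrt\theta}S_{0,1}$. The process $\psi(y\cdot S_{0,\theta})$, $\theta<1-y^0$, is a martingale, so $\mathcal L\psi=0$. By bounded pointwise approximation, this equation holds in distributions for general $\Psi$. As $\psi$ is continuous, (H) shows that it is smooth.

The bounded distributional solutions on $\{y^0<1\}$ form a closed subspace of $L^\infty$. By (H) and the closed graph theorem, restriction maps this subspace boundedly into $C^{k+1}(\{|y|\le1/2\})$. This bounds the coefficients and proves the estimate for $|y|\le1/2$. For $|y|>1/2$ it follows from $|\psi|\le1$ and $|\psi_k(y)|\le C(1+|y|^k)$. ∎

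**Lemma 6 (Time spent near an algebraic set).** *Let $\gamma\in(0,1)$. For every polynomial $P\not\equiv0$ of degree at most $q$ and every $\varepsilon>0$,*

$$\int_1^2\mathbb P\big(\operatorname{dist}(S_{0,\theta},\{P=0\})\le\varepsilon\big)\,d\theta\le C\varepsilon^{1-\gamma},$$

*where $C$ depends only on $\gamma,q,m$.*

*Proof.* The measure $\mu(A)=\int_0^\infty\mathbb P(S_{0,\theta}\in A)\,d\theta$ is locally finite, since time is a coordinate. Itô's formula gives $\int\mathcal L\psi\,d\mu=-\psi(0)$ for $\psi\in C_c^\infty$. By (H), $\mu$ has a smooth density $\Gamma$ away from $0$.

Scaling gives $\mu(\mathrm{dil}_rA)=r^2\mu(A)$, and $\det\mathrm{dil}_r\ge r^2$ for $r\ge1$. Thus $\Gamma(\mathrm{dil}_ry)\le\Gamma(y)$ for $r\ge1$. Every point outside the unit ball is such a dilate of a point on the unit sphere. Therefore $\Gamma$ is bounded on $\{|y|\ge1\}$, a set that contains $S_{0,\theta}$ for $\theta\ge1$.

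We may assume $\varepsilon<1$. Take $R=\varepsilon^{-\gamma/\nu}$. By (W), the part of the integral where $|S_{0,\theta}|\le R$ is at most $C\varepsilon^{1-\gamma}$. The remaining part is at most $C\varepsilon$, by Markov's inequality with a high moment. ∎

### A.2 Evaluating a held action

In A.2 and A.3 we fix $\eta,\gamma\in(0,1)$, a dyadic interval $I=[s,e)$ with $|I|\le n^{-\eta}$, and an action $u$. For grid times put

$$W_t=\mathcal T_u^{(e-t)/h}V_e\quad(s\le t\le e),\qquad \widehat Q_t(\cdot,w)=\mathcal T_wW_{t+h}\quad(s\le t<e).$$

Thus $\widehat Q_t(\cdot,w)$ is the value of playing $w$ once, then $u$ until time $e$, and optimally afterwards.

A dyadic interval $J\subset I$ is *interior* if its distance from both endpoints of $I$ is at least $n^\gamma|J|$. A *block* is a maximal interior interval. For each length there are at most $2(n^\gamma+1)$ dyadic subintervals that are not interior. Every block is a half of one of these, so there are at most $Cn^\gamma\log n$ blocks.

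**Lemma 7 (Polynomial action values).** *For every $L$ there are $q$ and $C$, independent of $n$, $I$ and $u$, with the following property. For each block $[t_0+\lambda,t_0+2\lambda)$ there are polynomials $P^w$, $w\in\mathcal U$, of degree at most $q$ and with $\mathcal F_{t_0}$-measurable coefficients, such that*

$$\big\|\widehat Q_t(X_t,w)-P^w(y_t)\big\|_2\le Cn^{-L},\qquad y_t=\mathrm{dil}_{\lambda^{-1/2}}S_{t_0,t},$$

*at all grid times $t$ in the block. Here $S$ is truncated at length $q$.*

*Proof.* We consider families of processes indexed by $n$, $I$, $u$ and the block, and bounded in every $L^p$ uniformly in these indices. Call such a family *approximable* if, for all $p$ and $L$, it is within $Cn^{-L}$ in $L^p$ of $P(S_{t_0,t})$ at each grid time considered. Here $P$ is a polynomial that does not depend on $t$, whose coefficients are $\mathcal F_{t_0}$-measurable and have all moments. The constant $C$, the degree and the truncation length may depend on $p$ and $L$, but not on the indices.

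Sums and products of approximable families are approximable, by Hölder's inequality. If $\xi_t$ is approximable, then so is $\mathbb E_t\xi_{t+h}$, because $y\mapsto\mathbb EP(y\cdot S_{0,h})$ is a polynomial of bounded degree. Since dilations are linear, it suffices to show that $\widehat Q_t(X_t,w)$ is approximable on the block.

Write $Z^w_t=Z^w_{t_0,t}$, $R^w_t=R^w_{t_0,t}$ and $\rho=e-t_0$. Because the block is interior, $t_0\ge s$ and

$$(2+n^\gamma)\lambda\le\rho\le n^{-\eta}.$$

By (T), the processes $X_t$, $R^w_t$, $Z^w_t$ and $1/Z^w_t$ are approximable on all of $[t_0,e]$.

Let $\zeta=Z^u_e(R^u_e+V_e(X_e))$. By (2),

$$\mathbb E_t\zeta=Z^u_t\big(R^u_t+W_t(X_t)\big).\tag{4}$$

Form $\tilde\zeta$ by replacing $Z^u_e,R^u_e,X_e$ with their Taylor expansions at $t_0$, and clipping the first two to $[0,2]$ and $[-1,1]$. The function $V_e$ is uniformly Lipschitz. Also, $\|(Z^u_e-2)^+\|_p\le\||Z^u_e-1|^j\|_p\le C\rho^{j/2}$ for every $j\ge1$. Hence $\|\zeta-\tilde\zeta\|_p\le Cn^{-L}$ if the truncation length is large enough.

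Given $\mathcal F_{t_0}$, the variable $\tilde\zeta/4$ is a continuous function $\Psi$ of $\mathrm{dil}_{\rho^{-1/2}}S_{t_0,e}$ with $|\Psi|\le1$. With $\psi$ as in Lemma 5, the product rule and scaling give

$$\mathbb E_t\tilde\zeta=4\psi\big(\mathrm{dil}_{\rho^{-1/2}}S_{t_0,t}\big),\qquad t_0\le t\le t_0+2\lambda .$$

For these $t$ we have $(t-t_0)/\rho\le2n^{-\gamma}$, so the argument of $\psi$ is $O(n^{-\gamma/2})$ in every $L^p$. Replacing $\psi$ by $\psi_k$ therefore costs $O(n^{-\gamma(k+1)/2})$. The coefficients of $\psi_k$ are bounded, and they are $\mathcal F_{t_0}$-measurable as limits of difference quotients. Taking $k$ large shows that $\mathbb E_t\zeta$ is approximable on $[t_0,t_0+2\lambda]$.

By (4), so is $W_t(X_t)$. The lemma now follows from

$$\widehat Q_t(X_t,w)=\frac1{Z^w_t}\,\mathbb E_t\Big[Z^w_{t+h}\big(R^w_{t+h}+W_{t+h}(X_{t+h})\big)\Big]-R^w_t .\qquad∎$$

### A.3 One round of policy improvement

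A *schedule* on a grid interval is a random set $\mathcal S$ of pairs $(J,w)$, where the dyadic intervals $J$ partition that interval and $w\in\mathcal U$. We require

$$\{(J,w)\in\mathcal S\}\in\mathcal F_{\inf J}\quad\text{for every deterministic pair }(J,w).\tag{5}$$

Its *weight* is $\operatorname{wt}(\mathcal S)=\sum_{(J,w)\in\mathcal S}|J|^{1/2}$, so that $\#\mathcal S\le n^{1/2}\operatorname{wt}(\mathcal S)$. A schedule may depend on the whole past of $B$. Schedules are used only to analyze the longest-hold rule, and are never executed. Sums over $t$ below run over grid times.

**Lemma 8 (A light greedy schedule).** *For every $L$ there is a schedule $\mathcal S(I,u)$ on $I$ such that*

$$\mathbb E_s\operatorname{wt}(\mathcal S(I,u))\le Cn^{4\gamma}|I|^{1/2}.$$

*If $w_t$ is its action at time $t$, then $r_t=\max_w\widehat Q_t(X_t,w)-\widehat Q_t(X_t,w_t)$ satisfies $\|r_t\|_2\le Cn^{-L}$.*

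*Proof.* **Construction.** In a block of length $\lambda$, take $P^w$ and $y_t$ from Lemma 7. Let $\mathcal Z$ be the union of the zero sets of those differences $P^w-P^{w'}$ that do not vanish identically. For a dyadic interval $J$ of length $\tau$ in the block, put $\varepsilon_\tau=n^\gamma(\tau/\lambda)^{1/2}$. Call $J$ *uncertain* if

$$\operatorname{dist}(y_{\inf J},\mathcal Z)\le\varepsilon_\tau .$$

This condition is semialgebraic in $y_{\inf J}$ and the coefficients, so it defines an event in $\mathcal F_{\inf J}$.

Call a dyadic subinterval of $I$ *unresolved* if it is uncertain or not interior. Starting from $I$, repeatedly bisect every unresolved interval longer than $h$. On a resulting interval of length $h$, choose an exact maximizer of $\widehat Q_t(X_t,\cdot)$. On a longer resulting interval $J$, choose a maximizer of $P^w(y_{\inf J})$. Break ties in a fixed order. No ancestor of $J$ starts later than $J$, so (5) holds.

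**Accuracy.** For interior $J$ of length $\tau$, let $O_J=\{\sup_{t\in J}|y_t-y_{\inf J}|>\varepsilon_\tau\}$. The process $(y_{t_0+\lambda\theta})_{\theta\in[1,2]}$ is independent of $\mathcal F_{t_0}$ and has the law of $(S_{0,\theta})_{\theta\in[1,2]}$. By the Burkholder–Davis–Gundy inequality, the supremum is $O((\tau/\lambda)^{1/2})$ in every $L^p$. Hence $\mathbb P(O_J\mid\mathcal F_{t_0})\le C_jn^{-j}$ for every $j$.

Suppose that $J$ is resolved and $O_J$ does not occur. During $J$, the process $y_t$ then stays in a ball that misses $\mathcal Z$. The chosen action thus maximizes $P^w(y_t)$ throughout $J$, and

$$r_t\le2\max_w|\widehat Q_t(X_t,w)-P^w(y_t)|.$$

On intervals of length $h$ we have $r_t=0$, and always $r_t\le2$. There are at most $2n$ dyadic intervals, so Lemma 7 and a union bound give $\|r_t\|_2\le Cn^{-L}$.

**Weight.** If $J$ is uncertain and $O_J$ does not occur, then $y_t$ stays within $2\varepsilon_\tau$ of $\mathcal Z$ throughout $J$. Apply Lemma 6 conditionally on $\mathcal F_{t_0}$ to each nonzero difference, and use $\varepsilon_\tau\ge n^{-1/2}$. In one block we obtain

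$$\mathbb E_{t_0}\#\{J\text{ uncertain},\ |J|=\tau\}\le C\frac\lambda\tau\,\varepsilon_\tau^{1-\gamma}+C\le Cn^{2\gamma}(\lambda/\tau)^{1/2}.$$

Recall that $t_0\ge s$. Summing over blocks and adding the intervals that are not interior gives

$$\mathbb E_s\#\{J\text{ unresolved},\ |J|=\tau\}\le Cn^{3\gamma}\log n\,(|I|/\tau)^{1/2}.$$

The interval $I$ is unresolved, and every other interval of the schedule is a half of an unresolved one. So the weight is at most $2\sum_{J\text{ unresolved}}|J|^{1/2}$. There are $O(\log n)$ lengths, and $\log^2n\le Cn^\gamma$. ∎

Define the gap $\Delta_t(w)=V_t(X_t)-Q_t(X_t,w)\in[0,2]$ and its sum $D(J,w)=\sum_{t\in J}\Delta_t(w)$.

**Lemma 9 (Contraction).** *If $\Lambda|I|^{1/2}\le1/2$, then*

$$\ell(X_s;I,u)^2\le4\,\mathbb E_sD(I,u)^2,\tag{6}$$

$$\mathbb E_s\sum_{(J,w)\in\mathcal S(I,u)}D(J,w)^2\le32\Lambda^2|I|\,\mathbb E_sD(I,u)^2+2\,\mathbb E_s\Big(\sum_{t\in I}r_t\Big)^2.\tag{7}$$

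*Proof.* Put $\ell_t=V_t(X_t)-W_t(X_t)$, so that $\ell_s=\ell(X_s;I,u)$ and $\ell_e=0$. Let $\sigma_t^2$ be the conditional variance of $\ell_{t+h}$ given $\mathcal F_t$. By (2),

$$Q_t(X_t,w)-\widehat Q_t(X_t,w)=\mathbb E_t[Z^w_{t,t+h}\ell_{t+h}]=\mathbb E_t\ell_{t+h}+\beta_t(w),\tag{8}$$

where $\beta_t(w)$ is the conditional covariance of $Z^w_{t,t+h}$ and $\ell_{t+h}$. By Cauchy–Schwarz, $|\beta_t(w)|\le\Lambda h^{1/2}\sigma_t$, and so

$$\sum_{t\in I}\max_w|\beta_t(w)|\le\Lambda|I|^{1/2}\Big(\sum_{t\in I}\sigma_t^2\Big)^{1/2}.\tag{9}$$

Since $\widehat Q_t(\cdot,u)=W_t$, taking $w=u$ in (8) gives $\ell_t=\Delta_t(u)+\mathbb E_t\ell_{t+h}+\beta_t(u)$. Summing over $I$,

$$\ell_s+\sum_{t\in I}\big(\ell_{t+h}-\mathbb E_t\ell_{t+h}\big)=D(I,u)+\sum_{t\in I}\beta_t(u).$$

Let $A^2=\ell_s^2+\mathbb E_s\sum_{t\in I}\sigma_t^2$. By orthogonality of martingale increments, $A$ is the conditional $L^2$ norm of the left side. By (9), $A\le(\mathbb E_sD(I,u)^2)^{1/2}+A/2$. Thus $A^2\le4\mathbb E_sD(I,u)^2$, which implies (6).

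The term $\mathbb E_t\ell_{t+h}$ in (8) does not depend on $w$. Therefore $\Delta_t(w_t)\le r_t+2\max_w|\beta_t(w)|$. As gaps are nonnegative,

$$\sum_{(J,w)\in\mathcal S(I,u)}D(J,w)^2\le\Big(\sum_{t\in I}\Delta_t(w_t)\Big)^2\le2\Big(\sum_{t\in I}r_t\Big)^2+8\Lambda^2|I|\sum_{t\in I}\sigma_t^2 .$$

Taking $\mathbb E_s$ and using the bound on $A$ proves (7). ∎

### A.4 Proof of Theorem 1

**Lemma 10 (Iteration).** *Let $\eta\in(0,1)$ and $M\ge1$. For all large $n$ and every grid time $a<1$, there is a schedule $\mathcal S_a$ on $[a,1)$ with*

$$\mathbb E_a\#\mathcal S_a\le Cn^{1/2+\eta},\qquad \mathbb E\sum_{(I,u)\in\mathcal S_a}\ell(X_{\inf I};I,u)^2\le Cn^{-M}.$$

*Proof.* First set $k=\lceil(M+2)/\eta\rceil$, and then $\gamma=\eta/(8k)$. Use Lemma 8 with $L=M+3$, and take $n$ so large that $\Lambda n^{-\eta/2}\le1/2$.

Let $\mathcal S^0$ consist of the maximal dyadic subintervals of $[a,1)$ of length at most $n^{-\eta}$, each with a fixed action. There are at most $2n^\eta+O(\log n)$ of them. By Cauchy–Schwarz, $\operatorname{wt}(\mathcal S^0)\le Cn^{\eta/2}$. Define

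$$\mathcal S^{i+1}=\bigcup_{(I,u)\in\mathcal S^i}\mathcal S(I,u),\qquad\Phi_i=\mathbb E\sum_{(I,u)\in\mathcal S^i}D(I,u)^2 .$$

Each $\mathcal S^i$ satisfies (5). We may therefore multiply the conditional bounds of Lemmas 8 and 9 by the indicator of $\{(I,u)\in\mathcal S^i\}$, and sum over the at most $2n|\mathcal U|$ deterministic pairs. This yields

$$\mathbb E_a\operatorname{wt}(\mathcal S^{i+1})\le Cn^{4\gamma}\,\mathbb E_a\operatorname{wt}(\mathcal S^i),\qquad\Phi_{i+1}\le Cn^{-\eta}\Phi_i+Cn^{3-2L}.$$

Since $\Phi_0\le4n^2$, we get $\Phi_k\le Cn^{-M}$ and $\mathbb E_a\operatorname{wt}(\mathcal S^k)\le Cn^{\eta/2+4\gamma k}=Cn^\eta$. Take $\mathcal S_a=\mathcal S^k$. The first claim follows from the bound on the weight, and the second from (5) and (6). ∎

*Proof of Theorem 1.* **Value.** Telescoping $V_t(x_t)$ over the interaction times shows that $V^{(n)}-V(\pi^\delta)$ is the expected sum of the holding losses of the selected pairs. This is at most $n\delta=n^{-L}$.

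**Comparison with the schedules.** It suffices to treat large $n$, and to prove the remaining claims with $3\eta$ in place of $\eta$, where $\eta<1$. The interaction times of $\pi^\delta$ are functions of the state path. We first evaluate them on the path of $X$.

Apply Lemma 10 with $M=4L+3$. Let $\mathcal B$ be the event that $\ell(X_{\inf I};I,u)>\delta$ for some $a$ and some $(I,u)\in\mathcal S_a$. Markov's inequality gives

$$\mathbb P(\mathcal B)\le Cn\,\delta^{-2}n^{-M}=Cn^{-2L}.$$

We claim that outside $\mathcal B$, if the rule interacts at time $a$, then each of its later interaction times is the left endpoint of an interval of $\mathcal S_a$. Indeed, suppose it interacts at the left endpoint of an interval $I$ of $\mathcal S_a$. Then $I$ qualifies in Definition 1, so the rule selects a dyadic interval $I'\supset I$. Dyadic intervals are nested or disjoint, so every interval of $\mathcal S_a$ that meets $I'$ is contained in $I'$. Hence $I'$ ends at an endpoint of $\mathcal S_a$, and the claim follows by induction.

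**Tail bound.** Let $K_0=\lceil n^{1/2+2\eta}\rceil$. For $i\ge0$, let the stopping time $\tau_i$ be the time of interaction number $iK_0+1$, or $1$ if there is none. Let $A_i$ be the event that $\tau_{i+1}<1$ and that more than $K_0$ intervals of $\mathcal S_{\tau_i}$ start in $[\tau_i,\tau_{i+1}]$.

By (5), $A_i\in\mathcal F_{\tau_{i+1}}$. Applying Lemma 10 on each event $\{\tau_i=a\}$ gives $\mathbb P(A_i\mid\mathcal F_{\tau_i})\le Cn^{-\eta}$. By the claim, $\{N>jK_0\}\subset\mathcal B\cup\bigcap_{i<j}A_i$. With $j=\lceil2L/\eta\rceil$ we obtain

$$\mathbb P(N>jK_0)\le Cn^{-2L}.$$

For large $n$ we have $jK_0\le n^{1/2+3\eta}$. By (3), the event $N>n^{1/2+3\eta}$ has probability at most $Cn^{-L}$ under the controlled law.

**Hard budget.** Follow $\pi^\delta$, but hold the $K$-th action until the end of the episode. The two policies agree unless $N>K$. For $K\ge n^{1/2+3\eta}$, their values therefore differ by at most $2Cn^{-L}$. ∎

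### A.5 Proof of Theorem 2

**Part (a).** Assume first that $f_0$ is bounded and $gg^\top$ is uniformly positive definite. Our constants will depend on neither $\sup|f_0|$ nor the ellipticity constant.

Let $F(z)=h\log\sum_ue^{z_u/h}$. This function is convex, its gradient is a probability vector, and $0\le F(z)-\max_uz_u\le h\log|\mathcal U|$. Let $\mathcal A$ be the generator of $X$. The equation

$$\partial_tW+\mathcal AW+F(H)=0,\qquad W(1,\cdot)=0,\qquad H_u=v(\cdot,u)^\top g^\top\nabla W+b(\cdot,u)$$

is uniformly parabolic, has smooth data, and is globally Lipschitz in $\nabla W$. It therefore has a smooth solution with bounded derivatives (Ladyzhenskaya et al., 1968, Chapters IV–V). For any control, Itô's formula gives

$$W(0,x_0)-V(u)=\mathbb E\int_0^1\big(F(H)-H_{u_t}\big)(t,x_t)\,dt\ \ge0.\tag{10}$$

So $V^*\le W(0,x_0)$. In the control-affine case we define $F$ using the vertices, and (10) still holds for all controls in the polytope.

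Now use the equidistant policy that maximizes $H_u$ at each grid time. Put $p_t=\nabla W(t,x_t)$ and $z_t=\nabla^2W(t,x_t)g(x_t)$. The martingale part of $p_t$ is $\int z_t\,dB_t$. Differentiating the equation in $x$ shows that its drift is bounded by $C(1+|p_t|+|z_t|)$, since $\nabla^2W$ occurs only multiplied by $g$. As $p_1=0$, Itô's formula for $|p_t|^2$ and Grönwall's inequality give

$$\sup_t\mathbb E|p_t|^2+\mathbb E\int_0^1|z_t|^2dt\le C.$$

The drift $a_u(t)$ of $H_u(t,x_t)$ is bounded by $C(1+|x_t|)(1+|p_t|)+C|z_t|$. Hence $\mathbb E\int_0^1|a_u|\,dt\le C$. By convexity, the drift of $F(H(t,x_t))$ is $\sum_u\partial_uF\,a_u+\chi_t$ with $\chi_t\ge0$. The expected total increment of $F(H(t,x_t))$ is bounded, so $\mathbb E\int_0^1\chi_t\,dt\le C$.

At a grid time $s$, the integrand of (10) is at most $h\log|\mathcal U|$. For $t\in[s,s+h)$ its expectation is therefore at most

$$h\log|\mathcal U|+\mathbb E\int_s^{s+h}\Big(\chi_r+2\sum_u|a_u(r)|\Big)dr .$$

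Integrating in $t$ and summing over $s$ gives $W(0,x_0)-V^{(n)}\le Ch$.

In general, replace $g$ by $[g,\ \varepsilon I_d]$, $v$ by $(v,0)$, and $f_0(x)$ by $\vartheta(\varepsilon x)f_0(x)$, where $\vartheta\in C_c^\infty$ equals $1$ near $0$. The Lipschitz and linear growth constants stay bounded, and so does $C$. By Grönwall's inequality, the value of a control converges as $\varepsilon\to0$, uniformly over controls. Both $V^*$ and $V^{(n)}$ are suprema over adapted controls, so the bound passes to the limit.

**Part (b).** We may assume $K<n$. Let $n'$ be the largest power of two not exceeding $\min\{n,K^{2-\eta}\}$. Then $n'$ divides $n$, and $K\ge(n')^{1/(2-\eta)}$ with $1/(2-\eta)>1/2$. Theorem 1 gives

$$V^{(n,K)}\ge V^{(n',K)}\ge V^{(n')}-C(n')^{-2}.$$

If $n'=n$, the error is at most $CK^{-2}$. Otherwise $n'\ge K^{2-\eta}/2$, and part (a) gives $V^{(n)}-V^{(n')}\le V^*-V^{(n')}\le CK^{-2+\eta}$.

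**Part (c).** By optimality of $\pi_c$, for every $K$,

$$V^{(n)}-V(\pi_c)+c\,\mathbb EN\le V^{(n)}-V^{(n,K)}+cK.$$

Choose $K=\lceil c^{-1/3}\rceil$ and apply (b), or choose $K=\lceil n^{(1+\eta)/2}\rceil$ and apply Theorem 1 with $c\ge n^{-L}$. Dividing by $c$ gives the two bounds. ∎

### A.6 Lower bounds

*Proof of Theorem 3.* By parabolic Schauder theory, $\varphi=H_{u_+}-H_{u_-}$ is $1/2$-Hölder in time and has a continuous spatial gradient. As in (10), for every control,

$$V^*-V(u)=\mathbb E\int_0^1\big(\max_wH_w-H_{u_t}\big)(t,x_t)\,dt.\tag{11}$$

Choose a unit vector $\mathbf e$ and a cylinder $[t_*,t_*+r]\times B(x_*,2R)$ on which $\partial_{\mathbf e}\varphi\ge\kappa$ and all other actions (or vertices) have $H_w\le\min\{H_{u_+},H_{u_-}\}$. Split $[t_*,t_*+r]$ into $M$ intervals of length $\tau=r/M$, where $M$ is large. Put

$$\Sigma_s=\{x\in B(x_*,R):|\varphi(s,x)|\le\sqrt\tau\}.$$

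The sections of $\Sigma_s$ in direction $\mathbf e$ have length at most $C\sqrt\tau$. If $r$ is small enough, the implicit function theorem shows that $\Sigma_s$ has volume at least $\kappa\sqrt\tau$.

For one of the intervals $J=[s,s+\tau)$, let $A_J$ be the event that the path is in $\Sigma_s$ at time $s$, stays in $B(x_*,2R)$ during $J$, and satisfies

$$\min\Big\{\int_J\varphi^+dt,\ \int_J\varphi^-dt\Big\}\ge\tau^{3/2}.$$

If $A_J$ occurs and the control is constant on $J$, then $J$ contributes at least $\tau^{3/2}$ to the integral in (11). By linearity this also holds for convex combinations of vertices.

We estimate these events for the reference process. Given $X_s=x\in\Sigma_s$, for $\theta\in[0,1]$,

$$\tau^{-1/2}\varphi(s+\tau\theta,X_{s+\tau\theta})=\nabla\varphi(s,x)^\top g(x)\tilde B_\theta+O(1)+o_{\mathbb P}(1).$$

Here $\tilde B$ is a standard Brownian motion, the $O(1)$ term has a deterministic bound, and the errors are uniform in $s,x,\theta$. The norm of $g^\top\nabla\varphi$ is bounded above and below. With positive probability, a Brownian path spends time $1/4$ above any given level and time $1/4$ below its negative. Thus $\mathbb P(A_J\mid X_s=x)\ge\kappa$ for small $\tau$.

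The transition density of $X$ over a time $t\le1$ lies between $\kappa t^{-d/2}e^{-C|x-y|^2/t}$ and $Ct^{-d/2}e^{-\kappa|x-y|^2/t}$ (Aronson, 1967). Consequently, if $J'$ starts $j\ge1$ intervals after $J$,

$$\kappa\sqrt\tau\le\mathbb P(A_J)\le C\sqrt\tau,\qquad\mathbb P(A_J\cap A_{J'})\le C\sqrt{\tau/j}.$$

Fix any deterministic family of at least $M/2$ of the intervals, and let $Y$ count those for which $A_J$ occurs. Then $\mathbb EY\ge\kappa\sqrt M$ and $\mathbb EY^2\le CM$. By the Paley–Zygmund inequality and (3), there is $\kappa_1>0$ such that $Y\ge\kappa_1\sqrt M$ with probability at least $\kappa_1$, under every control.

For (a), use all the intervals and take $M=C_1K^2$, with $C_1$ so large that $\kappa_1\sqrt M\ge2K$. Fewer than $K$ intervals contain a breakpoint. The loss is therefore at least $\kappa_1K\tau^{3/2}\ge\kappa K^{-2}$.

For (b), take $M=C_1K$ with $C_1\ge2$ large, and use the intervals that contain no breakpoint. The loss is at least $\kappa_1^2\sqrt M\,\tau^{3/2}\ge\kappa/K$. ∎

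*Proof of Proposition 4.* In all three examples $x_0=0$.

**Case 1.** Take $\mathcal U=[-1,1]$, $dx_t=dB_t$ and $b=-(u-\sin x)^2/4$. Playing $u=\sin x$ at each grid time gives $V^{(n)}\ge-C/n$.

Split $[0,1]$ into $M$ equal intervals. For large $M$, Brownian scaling shows that each interval $J$ satisfies $\min_u\int_J(u-\sin x_t)^2dt\ge\kappa M^{-2}$ with probability at least $\kappa$. A control with $K$ pieces is nonconstant on fewer than $K$ intervals, so its value is at most $-\kappa M^{-2}(\kappa M-K)/4$. Taking $M$ to be a large multiple of $K$ gives $V(u)\le-\kappa/K$. With $L=1$, this forces $K\ge\kappa n$.

**Case 2.** Take $\mathcal U=\{-1,1\}$, $dx_t=u_t\,dt$ and $b=\cos x$. Alternating the actions gives $V^{(n)}\ge1-n^{-2}/2$.

Since $|x_t|\le1$, we have $1-\cos x_t\ge x_t^2/3$. A constant piece of length $\lambda$ therefore loses at least $\lambda^3/36$. By convexity, $K$ pieces lose at least $1/(36K^2)$. With $L=2$, this forces $K\ge\kappa n$.

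**Case 3.** Let $\omega:\mathbb R\to[-1,1]$ be smooth and $1$-periodic. Choose it to vanish near the integers, to equal each of $1$ and $-1$ on some interval, and to have $\{\omega>0\}$ and $\{\omega<0\}$ at positive distance. For all large $j$, choose disjoint intervals $E_j\subset[0,1]$ of length at least $j^{-2}$ with endpoints in $2^{-j}\mathbb Z$. The series

$$\psi(x)=\sum_j2^{-j(r+1)}\,\omega(2^jx)\,\mathbf 1_{E_j}(x)$$

converges in $C^r$. Take $\mathcal U=\{-1,1\}$, $dx_t=dB_t$ and $b=u\psi(x)$.

Let $\varepsilon=n^{-1/2}\log n$ and discard the terms with $2^{-j}<\varepsilon$. This changes $\psi$ by at most $\varepsilon^{r+1}$. The positive and negative sets of the remaining function are at least $\kappa\varepsilon$ apart. At each grid time, play the sign of the nearer set. This sign becomes wrong within one step with probability at most $Ce^{-\kappa\log^2n}$. Hence $V^*-V^{(n)}\le C\varepsilon^{r+1}$.

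For the converse, split $[1/2,1]$ into intervals of length $4^{-j}$. On each of them, with probability at least $\kappa j^{-2}$, the path starts in $E_j$ and spends time at least $\kappa4^{-j}$ in each of the sets $\{\psi=\pm2^{-j(r+1)}\}$. Counting as in Case 1, every control with $K\le\kappa4^j/j^2$ pieces loses at least $\kappa j^{-2}2^{-j(r+1)}$.

Choose $j$ so that $2^{-j}$ is within a factor of two of $\varepsilon\log^2n$. This loss is then at least $\kappa\varepsilon^{r+1}\log^{2r}n$, which exceeds $C\varepsilon^{r+1}+n^{-(r+1)}$ for large $n$. With $L=r+1$, we conclude that $K\ge\kappa4^j/j^2\ge\kappa n/\log^8n$. ∎
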